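# Data Value Estimation on Unlimited Private Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based data valuation asks every party for its gradient at many model parameters. Under differential privacy (DP), the usual noise variance is linear in this evaluation budget $k$. Averaging past gradients removes the growth but biases the answers. *Can the growth be removed while every gradient stays unbiased?* We show that it can for analytic models, provided that the noise may be heavy-tailed, and that analyticity is necessary. For a norm-bounded neural network of any fixed depth with analytic activation and loss, one private bit per record gives exactly unbiased gradients at all parameters. For some $p>1$, the $p$th moment of the noise is bounded independently of the budget, the input dimension and the widths. For linear models we find the sharp range of $p$. In logistic regression with parameter norm $R$, it is $p<1+\pi^2/R^2$, so no correlated Gaussian noise works once $R\ge\pi$. For a single ReLU, the linear growth of the variance is unavoidable up to logarithms. The resulting data value estimates are consistent for the non-private values, with an error bound that decreases in $k$.

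## 1 Introduction

Data valuation divides the performance of a model among the parties who supplied its training data (Ghorbani & Zou, 2019). The values are usually estimated by training on $k$ random orderings of the parties. Without a trusted server, each party must then privatize $k$ gradients of the same data.

Zhou et al. (2024) showed that with i.i.d. Gaussian noise, a larger budget makes the estimates worse. Their remedy replaces each gradient by an average of earlier noisy gradients. This keeps the variance bounded, but the average is taken over other parameters and is not an unbiased estimate of the requested gradient. Unlike noise, such a bias does not cancel as records or parties are added. They leave open whether better correlations exist, and describe the linear growth of the injected variance as the best known. This leads to our question: *how much noise do $k$ unbiased private gradients require?*

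The answer is determined by the complex singularities of the model. Our contributions are as follows.

- We show that noise with a bounded $p$th moment can support an unlimited budget only if the loss extends analytically to an explicit lens-shaped region (Theorem 5.1). We quantify the growth in $k$ for ReLU and for logistic regression (Theorem 5.2).
- We show that the same lens is sufficient for linear models (Theorem 5.4). For logistic regression, an explicit two-bit protocol attains the whole range of $p$ (Proposition 5.3).
- We remove the dependence on $k$ for analytic networks of any depth and width (Theorem 5.5), and bound the error of the resulting data values (Proposition 5.6).

## 2 Related Work

Watson et al. (2022) and Wang et al. (2023) privatize Shapley values with a trusted server. Wang, Yang & Ma (2026) give a locally private protocol for a nearest-neighbor utility. Fu et al. (2026) identify accumulation over repeated evaluations as a main obstacle to private valuation. Closest to our work is Zhou et al. (2024), whose noise is correlated across iterations. Ours is correlated across parameters.

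Hall et al. (2013) release functions in a reproducing kernel Hilbert space by adding a Gaussian process. The case $p=2$ of Theorem 5.4 is essentially this idea. The factorization norm $\gamma_2$ governs second-moment error for linear queries (Edmonds et al., 2020; Nikolov & Tang, 2024; Nikolov et al., 2026). Zheng et al. (2017) obtain reusable but biased gradients for smooth linear models by polynomial approximation. Cesa-Bianchi et al. (2010) obtain unbiased gradients from noisy copies of a record when the loss has a convergent power series. A single Gaussian copy admits no unbiased logistic gradient (Stefanski, 1989). To our knowledge, the regime $p<2$, its sharp boundary and the result for deep networks are new.

We use several ideas from elsewhere. Our lower bounds mix noise operators on the Boolean cube, as Dagan & Feldman (2020) do. They combine complex hypercontractivity with a conformal map of the lens, as Eskenazis & Ivanisvili (2020) do for polynomial inequalities. Our upper bounds use factorization through $L_p$ (Kwapień, 1972), Maurey's sampling argument (Pisier, 1981) and random Fourier features (Rahimi & Recht, 2007). The necessity of analyticity is analogous to the theorem of Helson et al. (1959) on Fourier algebras.

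## 3 Preliminaries

### 3.1 Data Valuation

We use the G-Shapley framework (Ghorbani & Zou, 2019) on the Euclidean ball $\Theta=\{\theta\in\mathbb R^D:\|\theta\|\le R\}$. Each of $n$ parties holds $B$ records, and $g_j(\theta)$ is the average gradient of party $j$.

An evaluation draws an initial point in $\Theta$ and a uniform ordering of the parties. When party $j$ receives $\theta$, its marginal contribution to the utility $V$ is
$$m_j=V(\theta-\alpha g_j(\theta))-V(\theta).$$
The next party receives the projection of $\theta-\alpha g_j(\theta)$ onto $\Theta$. The semivalue is $\phi_j=\mathbb E[w_jm_j]$, where the weight $w_j\ge0$ depends on the position of $j$ and has mean one. The Shapley value has $w_j=1$.

### 3.2 Differential Privacy

Fix $\epsilon\in(0,1]$. A mechanism acting on one record is *$\epsilon$-DP* if changing the record multiplies every probability by at most $e^\epsilon$. We call it *private* if it satisfies the weaker condition of $\epsilon^2/2$-concentrated DP (Bun & Steinke, 2016). This means that for all $q>1$, the likelihood ratio $h$ between any two records obeys
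$$\|h\|_{L_q}\le e^{(q-1)\epsilon^2/2},\tag{1}$$
where the norm is taken under the law in the denominator. Gaussian mechanisms satisfy this condition. Our lower bounds hold for all private mechanisms, and our constructions are $\epsilon$-DP. We avoid a fixed $\delta$ because it would allow publishing the record with probability $\delta$.

An *$\epsilon$-bit for $c\in[-1,1]$* is a random sign with mean $c\tanh(\epsilon/2)$, divided by $\tanh(\epsilon/2)$. It is $\epsilon$-DP, has mean $c$, and has magnitude $O(1/\epsilon)$.

For a vector $\|v\|\le1$, draw a public standard Gaussian vector $\xi$ and let $Y$ be an $\epsilon$-bit for $\|v\|\operatorname{sign}\langle\xi,v\rangle$. Then $\sqrt{\pi/2}\,Y\xi$ is unbiased for $v$. We call it the *one-bit vector estimate* (cf. Duchi et al., 2018).

## 4 Settings and Problem Statement

**Settings.** A record is a feature vector $\|x\|\le1$ with a label $y=\pm1$. The model is
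$$N_\theta(x)=W_L\,\rho(W_{L-1}\cdots\rho(W_1x))\in\mathbb R,\qquad \theta=(W_1,\dots,W_L)\in\Theta,$$
where the activation satisfies $\rho(0)=0$. We write $g(x,\theta)=\nabla_\theta\,\ell(yN_\theta(x))$, suppressing the label.

A *linear model* has $L=1$. We then absorb $y$ into $x$ and put
$$f(s)=\ell'(Rs),\qquad F(s)=sf(s),\qquad s\in[-1,1].$$
We assume that $f$ is bounded and is continuous except possibly at $0$. Logistic regression has $f(s)=\frac12(\tanh(Rs/2)-1)$.

**Problem Statement.** An *oracle* holds one record, receives $\theta_1,\dots,\theta_k\in\Theta$ in turn, and returns $\tilde g_1,\dots,\tilde g_k$. Its transcript, including any public randomness, must be private even for adaptive queries. For every record and every fixed query sequence, we require $\mathbb E\tilde g_t=g(x,\theta_t)$.

For $1<p\le2$, the *noise level* of an oracle is the supremum of
$$\big(\mathbb E\,|\langle\tilde g_t-g(x,\theta_t),e\rangle|^p\big)^{1/p}$$
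over records, fixed query sequences, indices $t$ and unit vectors $e$. Let $\sigma_p(k)$ be the least achievable noise level, in the worst case over input dimensions and widths. I.i.d. Gaussian noise gives $\sigma_2(k)^2=O(k)$. We ask when $\sigma_p(k)$ is bounded.

**Remark.** An oracle is *history-free* if $\tilde g_t=G_t(x,\theta_t,\omega)$ for a random seed $\omega$. Its noise can be correlated in any way across iterations and parameters, but it cannot depend on earlier queries. All our constructions are history-free. Each party appears once in an ordering, so with such oracles the query it receives is independent of its own seed. Unbiasedness at fixed queries is therefore what valuation needs.

## 5 Approach and Theoretical Results

Table 1 lists the results, and Appendix A contains the proofs. Throughout, $q=p/(p-1)$ and $\kappa=\sqrt{p-1}$. Constants never depend on $k$, the dimension or the widths.

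**Table 1.** Noise needed for $k$ unbiased private gradients.

| Model | Noise level | Result |
|---|---|---|
| One ReLU | $k^{1/q}$, up to logarithms | Thm. 5.2(a) |
| Logistic, $p>1+\pi^2/R^2$ | polynomial in $k$ | Thm. 5.2(b, c) |
| Logistic, $p<1+\pi^2/R^2$ | $O(1)$ | Prop. 5.3 |
| Analytic network, some $p>1$ | $O(1)$ | Thm. 5.5 |

### 5.1 Singularities Force the Noise to Scale

Define the lens
$$\Omega_p=\Big\{z\in\mathbb C:\ |z|^2+\tfrac{2-p}{\kappa}\,|\operatorname{Im}z|\le1\Big\}.$$
It is convex, and its boundary passes through $\pm1$ and $\pm i\kappa$. It is the unit disc at $p=2$ and shrinks to $[-1,1]$ as $p\to1$. The map $\tanh$ sends the strip $|\operatorname{Im}w|<\beta_p:=\arctan\kappa$ conformally onto its interior.

**Theorem 5.1 (Analyticity Is Necessary).** *For a linear model, if $\sup_k\sigma_p(k)<\infty$, then $F$ extends to a bounded holomorphic function on the interior of $\Omega_p$.*

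This excludes ReLU and Huber-type kinks for every $p>1$. The logistic function $F$ has poles at $\pm i\pi/R$, so it is excluded when $p\ge1+\pi^2/R^2$.

**Theorem 5.2 (Rates of Growth).**

*(a) For the linear model with $\ell(t)=\max(t,0)$ and $k\ge4$,*
$$c\,k^{1/q}/(\log k)^{3/2}\le\sigma_p(k)\le Ck^{1/q}.$$

*(b) For logistic regression with $p>1+\pi^2/R^2$, there is $c>0$ such that $\sigma_p(k)\ge k^c$ for all large $k$.*

*(c) In the setting of (b), the least noise level of history-free oracles is $k^{\eta+o(1)}$, where*
$$\eta=\Big(1-\frac1p\Big)\Big(1-\frac{\arctan(\pi/R)}{\arctan\sqrt{p-1}}\Big).$$

At $p=2$, part (a) says that no unbiased oracle improves on the variance of i.i.d. noise by more than $\log^3k$. Part (c) gives the optimal history-free variance $k^{1-(4/\pi)\arctan(\pi/R)+o(1)}$ for $R>\pi$. On these models, every method with bounded variance, including that of Zhou et al., must be biased.

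### 5.2 Heavy-Tailed Correlated Noise Removes the Scaling

We begin with logistic regression. The idea is to privatize one random Fourier feature of the record and reweight it for each parameter.

**Algorithm 1 (Two-Bit Logistic Oracle).**

1. Publicly draw $\lambda>0$ with density $(1+\lambda)^{-2}$ and a standard Gaussian vector $\xi\in\mathbb R^{D+1}$. Put $\tau=1+\pi\lambda$.
2. Let $\bar x=(x,\sqrt{1-\|x\|^2})$. Send an $\epsilon/2$-bit $Y$ for $\cos(\sqrt\tau\langle\xi,\bar x\rangle)$. Also send an independent one-bit vector estimate $\tilde x$ of $x$, at privacy $\epsilon/2$.
3. For any $\theta$, padded with a zero, the server computes
$$H(\theta)=e^{\tau/2-\lambda^2\|\theta\|^2/(2\tau)}\cosh\frac{\lambda\langle\xi,\theta\rangle}{\sqrt\tau},\qquad \tilde g(\theta)=-\frac{\tilde x}2-\frac{(1+\lambda)^2\,Y}{\lambda\sinh\pi\lambda}\nabla H(\theta).$$

**Proposition 5.3 (Logistic Regression).** *Algorithm 1 is $\epsilon$-DP and unbiased at every $\theta$. For every $R$ and every $p\in(1,2]$ with $p<1+\pi^2/R^2$, its noise level is at most $C(p,R)/\epsilon$.*

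With Theorem 5.1, this gives an exact threshold for logistic regression:
$$\sup_k\sigma_p(k)<\infty\iff p<1+\pi^2/R^2.$$
All moments of a Gaussian are comparable, so Gaussian noise fails for every $p$ when $R\ge\pi$. The same lens describes every linear model.

**Theorem 5.4 (The Lens Is Sufficient).** *For a linear model, suppose $f$ extends holomorphically to a neighborhood of $\Omega_p$. Then one $\epsilon$-bit and public randomness give unbiased gradients at all $\theta\in\Theta$, with noise level at most $C(f,p)/\epsilon$.*

### 5.3 Networks of Any Depth and Width

**Theorem 5.5 (Analytic Networks).** *Let $\rho$ and $\ell$ be real analytic on $\mathbb R$, and fix $L$ and $R$. There are $p>1$ and $C$, depending only on $(\rho,\ell,L,R)$, with the following property. One $\epsilon$-bit and public randomness give unbiased gradients at all $\theta\in\Theta$, for every input dimension and all widths, with noise level at most $C/\epsilon$.*

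*If $\rho$ and $\ell$ are holomorphic on $|\operatorname{Im}z|<b$, with $|\rho'|\le\Lambda$ there and $\Lambda,R\ge1$, then any $p\in(1,2]$ with $\sqrt{p-1}<b(2\Lambda R)^{-L}$ works.*

The theorem covers tanh, GELU and SiLU. Its hypothesis on $\rho$ cannot be dropped. Take the logistic loss and one hidden unit, and fix the outer weight at $R/2$. The remaining gradient is that of a linear model with loss $t\mapsto\ell(R\rho(t)/2)$. Since $\ell$ has an analytic inverse, Theorem 5.1 forces $\rho$ to be analytic on $(-R/2,R/2)$.

The main difficulty is width, since multiplying a constant-factor loss over all neurons gives an exponential bound. We show that an average of any number of neurons equals an average of boundedly many, plus a remainder that can be estimated without bias at small noise.

### 5.4 Data Value Estimates Improve with the Budget

Let every record use one of the constructions in Sections 5.2 and 5.3, with independent randomness. The server averages the decoded gradients within each party. It then runs $k$ evaluations and averages the weighted marginal contributions to obtain $\psi_j$. This is post-processing, so it is $\epsilon$-DP for each record at every $k$.

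**Proposition 5.6 (Valuation Error).** *Suppose $\alpha\le1/n$. Suppose $g(x,\cdot)$ is bounded and Lipschitz on $\Theta$, uniformly in $x$, and $\nabla V$ is bounded and Lipschitz on $\mathbb R^D$. Put $\Delta=\sqrt D\,(nB)^{-1/q}$. For all $k$,*
$$|\mathbb E\psi_j-\phi_j|\le C\alpha(\Delta+\Delta^p),\qquad \mathbb E|\psi_j-\phi_j|\le C\alpha\Big(B^{-1/q}+\Delta+\Delta^p+\sqrt{\mathbb Ew_j^2/k}\Big).$$
*Here $C$ depends only on $p$, the noise level and the assumed bounds.*

The values have scale $\alpha$. Relative to this scale, the error vanishes as $B$ and $k$ grow. Even with one record per party, the bias vanishes as $n$ grows.

## 6 Conclusion, Limitations, and Future Works

Correlated noise can remove the dependence on the evaluation budget without biasing any gradient. It needs an analytic model and, beyond small parameter norms, it can require heavy tails.

Our optimality claims concern unbiased oracles. We do not claim that Proposition 5.6 is minimax among all valuation methods. Algorithm 1 takes linear time per gradient, but the decoder for deep networks comes from an existence proof, and its constant grows very quickly with depth. Finding an efficient decoder is open. So is the exact exponent in Theorem 5.2(b) for oracles that use their history.

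## Appendix A: Proofs

### A.1 Known Facts

Give the cube $Q_d=\{\pm d^{-1/2}\}^d$ the uniform measure. For $z\in\mathbb C$, let $T_z$ multiply each Walsh character of degree $j$ by $z^j$. For $s\in[-1,1]$, we have $(T_sZ)(x)=\mathbb EZ(u)$, where $u$ is an *$s$-copy* of $x$: each sign is flipped independently with probability $(1-s)/2$.

**(F1)** For $z\in\Omega_p$, the operator $T_z$ is a contraction on complex $L_p(Q_d)$ for every $d$ (Weissler, 1979; Ivanisvili & Nazarov, 2022).

**(F2)** For $2\le q<\infty$, a bounded linear map from a subspace of real $L_q$ to a Hilbert space extends to $L_q$. Its norm grows by a factor depending only on $q$ (Maurey, 1974).

**(F3)** For $1<p\le2$, every separable real $L_p$ has a linear isometry $J$ into $L_1$ of a probability space such that each $J\Psi$ is symmetric $p$-stable (Bretagnolle et al., 1966). In particular, $\|J\Psi\|_r=C_{p,r}\|\Psi\|_p$ for $r<p$, and also for $r=p=2$.

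**(F4)** In Euclidean space, for $1<p\le2$, the standard smoothness inequality is
$$\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+2\|b\|^p.$$
It gives the von Bahr–Esseen bound $\mathbb E\|\sum X_i\|^p\le2\sum\mathbb E\|X_i\|^p$ for independent centered $X_i$.

We also use the classical integral
$$\tfrac12\tanh\tfrac s2=\int_0^\infty\frac{\sin\lambda s}{\sinh\pi\lambda}\,d\lambda.\tag{2}$$

### A.2 Proof of Theorem 5.1

Work in dimension $d$ with $2^d\le k$. Query every $\theta=Ru$ with $u\in Q_d$, in a fixed order, and put $Z(u)=\langle\tilde g(Ru),u\rangle$. Let $\sigma$ be the oracle's noise level.

The record $0$ has zero gradient, so $\mathbb E_0|Z(u)|^p\le\sigma^p$. For a record $x\in Q_d$, let $h_x$ be its likelihood ratio against $0$. Unbiasedness says that
$$\mathbb E_0[h_xZ(u)]=F(\langle x,u\rangle).$$
Apply any linear operator $T$ in the variable $u$, evaluate at $u=x$, and average over $x$. Hölder's inequality and (1) give
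$$\big|\mathbb E_{x\in Q_d}\,[TF(\langle x,\cdot\rangle)](x)\big|\le C\sigma\|T\|_{p\to p}.\tag{3}$$

The polynomial $F_d(z)=[T_zF(\langle x,\cdot\rangle)](x)$ does not depend on $x$. By (3) and (F1), $|F_d|\le C\sigma_p(2^d)$ on $\Omega_p$. On $[-1,1]$, it is the Bernstein polynomial of the continuous function $F$, so $F_d\to F$ uniformly there. If $\sigma_p$ is bounded, Montel's theorem gives a subsequence converging on the interior of $\Omega_p$. Its limit is the required extension. ∎

### A.3 Proof of Proposition 5.3

Privacy follows by composing the two bits. Since $\|\bar x\|=1$, the Gaussian moment generating function gives
$$\mathbb E_\xi\big[H(\theta)\cos(\sqrt\tau\langle\xi,\bar x\rangle)\big]=\cos(\lambda\langle x,\theta\rangle).$$
Differentiate in $\theta$ and integrate over $\lambda$. By (2), the second term of $\tilde g(\theta)$ has mean $\frac12\tanh(\langle x,\theta\rangle/2)\,x$. This proves unbiasedness, once integrability is checked.

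Let $e$ be a unit vector. Using $|\sinh v|\le|v|\cosh v$ and $\tau\ge1$,
$$|\langle\nabla H(\theta),e\rangle|\le\lambda^2\big(R+|\langle\xi,\theta\rangle\langle\xi,e\rangle|\big)H(\theta).$$
Choose $p<p'<1+\pi^2/R^2$. By Hölder's inequality, the $L_p$ norm in $\xi$ is at most
$$C\lambda^2\|H(\theta)\|_{p'}\le C\lambda^2\exp\Big(\frac\tau2+\frac{(p'-1)\lambda^2R^2}{2\tau}\Big)\le C\lambda^2e^{(\pi-c)\lambda}$$
for some $c>0$. After multiplication by $(1+\lambda)^2/(\lambda\sinh\pi\lambda)$, this is bounded uniformly in $\lambda$. Finally, $|Y|=O(1/\epsilon)$ and $\|\langle\tilde x,e\rangle\|_2=O(1/\epsilon)$. ∎

### A.4 Useful Lemmas

From now on, features range over the unit ball of $\ell_2$, which treats all dimensions at once. For a class $\mathcal G$ of complex functions of the record, define
$$\Gamma(\mathcal G)=\inf\Big\{\sup_x\|\Phi_x\|_q\,\sup_{G\in\mathcal G}\|\Psi_G\|_p:\ G(x)=\int\Phi_x\Psi_G\ \text{ for all }x,G\Big\}.$$
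The infimum is over $\sigma$-finite measure spaces with separable $L_p$. The encoder $\Phi_x$ must serve the whole class. We use the following rules.

- Every $G\in\mathcal G$ is bounded by $\Gamma(\mathcal G)$, and a single function has $\Gamma$ equal to its supremum norm.
- $\Gamma(\mathcal G\mathcal H)\le\Gamma(\mathcal G)\Gamma(\mathcal H)$, by taking the product measure.
- $\Gamma$ is subadditive over countable sums and unions. To see this, rescale each factorization so that $\sup\|\Phi\|_q^q=\sup\|\Psi\|_p^p$, and take the disjoint union of the spaces.
- Passing to the pointwise closed absolutely convex hull preserves $\Gamma$, because balls of $L_p$ are absolutely convex and weakly compact.

Expanding the exponential therefore gives
$$\Gamma\{e^{\zeta G}:|\zeta|\le t,\ G\in\mathcal G\}\le e^{t\Gamma(\mathcal G)}.\tag{4}$$

**Lemma A.1 (One Bit Suffices).** *Let $\mathcal D=\{\langle g(\cdot,\theta),e\rangle:\theta\in\Theta,\ \|e\|\le1\}$. Let $1<r<p$ or $r=p=2$. One $\epsilon$-bit gives unbiased gradients at all $\theta$, with $r$th-moment noise level at most $C_{p,r}\Gamma(\mathcal D)/\epsilon$.*

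*Proof.* By separating real and imaginary parts, take a real factorization with $\|\Phi_x\|_q\le1$ and $\|\Psi_G\|_p\le C\Gamma(\mathcal D)$. Fix $\theta$. Testing against unit vectors shows that
$$\sum c_i\Phi_{x_i}\mapsto\sum c_i\,g(x_i,\theta)$$
is a well-defined linear map of norm at most $C\Gamma(\mathcal D)$. Extend it by (F2). By duality, there is a vector-valued $\Psi_\theta$ such that
$$g(x,\theta)=\int\Phi_x\Psi_\theta,\qquad\|\langle\Psi_\theta,e\rangle\|_p\le C_p\Gamma(\mathcal D)\|e\|.$$
These conditions are Borel in $(\theta,\Psi_\theta)$, so $\Psi_\theta$ can be selected universally measurably.

Take $J$ from (F3). By Hahn–Banach, there are functions $|c_x(\omega)|\le1$ with $\mathbb E[c_x\,J\Psi]=\int\Phi_x\Psi$ for all $\Psi\in L_p$. Draw $\omega$ publicly, send an $\epsilon$-bit $Y$ for $c_x(\omega)$, and decode coordinatewise by
$$\tilde g(\theta)=Y\,(J\Psi_\theta)(\omega).$$
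This has mean $g(x,\theta)$, and (F3) gives the moment bound. ∎

For a compact convex $K\subset\mathbb C$, let $h_K(\zeta)=\max_{z\in K}\operatorname{Re}(\zeta z)$. We say that **$K$ controls $\mathcal G$** if $\Gamma(\mathcal G)<\infty$ and, for every $\delta>0$,
$$\Gamma(e^{\zeta\mathcal G})\le C_\delta\,e^{h_K(\zeta)+\delta|\zeta|}\qquad\text{for all }\zeta\in\mathbb C.$$
Letting $|\zeta|\to\infty$ shows that the functions in $\mathcal G$ then take values in $K$.

**Lemma A.2 (Linear Functions).** *The lens $\Omega_p$ controls $\mathcal L=\{\langle u,\cdot\rangle:\|u\|\le1\}$.*

*Proof.* Let $\xi$ be a standard Gaussian sequence. The identity $\langle x,u\rangle=\mathbb E\langle\xi,x\rangle\langle\xi,u\rangle$ gives $\Gamma(\mathcal L)<\infty$.

Write $\zeta=ab$, and let subscripts $1,2$ denote real and imaginary parts. The functions
$$\Phi_x=e^{a\langle\xi,x\rangle-a^2\|x\|^2/2},\qquad\Psi_u=e^{b\langle\xi,u\rangle-b^2\|u\|^2/2}$$
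satisfy $\mathbb E\Phi_x\Psi_u=e^{\zeta\langle x,u\rangle}$. Since $q-1=\kappa^{-2}$,
$$\log\|\Phi_x\|_q\le\tfrac12(a_1^2/\kappa^2+a_2^2),\qquad\log\|\Psi_u\|_p\le\tfrac12(\kappa^2b_1^2+b_2^2).$$
Optimizing over $(ta,b/t)$ with $t>0$ gives $\log\Gamma(e^{\zeta\mathcal L})\le\sqrt S$, where
$$S=(a_1^2/\kappa^2+a_2^2)(\kappa^2b_1^2+b_2^2)=\zeta_1^2+\big(c_+\zeta_2+c_-\operatorname{Im}(\bar ab)\big)^2$$
and $c_\pm=(\kappa^{-1}\pm\kappa)/2$. Note that $c_+^2-c_-^2=1$ and that $\Omega_p$ is the intersection of the two discs $|z\pm ic_-|\le c_+$.

Rotating $a$ and $b$ in opposite directions makes $\operatorname{Im}(\bar ab)$ any number in $[-|\zeta|,|\zeta|]$. By symmetry, assume $\zeta_2\ge0$.

If $c_+\zeta_2\le c_-|\zeta|$, we can make $\sqrt S=|\zeta_1|$. This is at most $h_{\Omega_p}(\zeta)$ because $\pm1\in\Omega_p$.

Otherwise, choose $\operatorname{Im}(\bar ab)=-|\zeta|$. Then
$$\sqrt S=c_+|\zeta|-c_-\zeta_2=\operatorname{Re}(\zeta z),\qquad z=ic_-+c_+\bar\zeta/|\zeta|.$$
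This point has $|z-ic_-|=c_+$ and $\operatorname{Im}z<0$, so it lies in $\Omega_p$. ∎

**Lemma A.3 (Composition).** *Let $K$ control $\mathcal G$, and let $U$ be an open neighborhood of $K$. There is $C$ such that every family $\mathcal P$ of holomorphic functions on $U$ satisfies*
$$\Gamma(\mathcal P\circ\mathcal G)\le C\sup_{P\in\mathcal P}\sup_U|P|.$$
*If every $P\in\mathcal P$ maps $U$ into a compact convex set $K'$, then $K'$ controls $\mathcal P\circ\mathcal G$.*

*Proof.* Choose $\delta$ so that $U$ contains the closed $3\delta$-neighborhood of $K$, and let $\mathcal C$ be the boundary of that neighborhood. By compactness, finitely many half-planes
$$\operatorname{Re}(vz)>h_K(v)+2\delta,\qquad|v|=1,$$
cover $\mathcal C$. For $z\in\mathcal C$ in one such half-plane,
$$\frac1{z-G}=v\int_0^\infty e^{-tv(z-G)}dt=\sum_{j\ge0}e^{-jvz}e^{jvG}\cdot v\int_0^1e^{-tvz}e^{tvG}dt.$$
As $z$ and $G$ vary, the last factor forms a class of finite $\Gamma$, by (4). The class of $j$th terms therefore has $\Gamma\le Ce^{-j\delta}$. Summing over $j$ and over the half-planes gives
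$$\Gamma\{(z-G)^{-1}:z\in\mathcal C,\ G\in\mathcal G\}<\infty.$$
Cauchy's formula places $P\circ G$ in $C\sup_U|P|$ times the closed absolutely convex hull of this class. This proves the first claim. For the second, apply the first to $\mathcal P$ and to $\{e^{\zeta P}:P\in\mathcal P\}$. ∎

**Lemma A.4 (Averaging).** *If $K$ controls $\mathcal G$, then $K$ controls its convex hull.*

*Proof.* Fix a factorization of $\mathcal G$ with $\|\Phi_x\|_q\le1$ and $\|\Psi_G\|_p\le b$. Given a convex combination $G=\sum c_iG_i$, sample $M$ indices $i_1,\dots,i_M$ independently with probabilities $c_i$. Applying (F4) pointwise and integrating shows that some outcome has
$$\Big\|\sum_ic_i\Psi_{G_i}-\frac1M\sum_{m=1}^M\Psi_{G_{i_m}}\Big\|_p\le4bM^{-1/q}.$$
Thus $G$ is an average of $M$ members of $\mathcal G$ plus a remainder. All the remainders use the same encoder $\Phi$, so their class has $\Gamma\le4bM^{-1/q}$.

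Choose $M$ to make this at most $\delta$. The product rule and (4) give
$$\Gamma(e^{\zeta\operatorname{conv}\mathcal G})\le\Gamma(e^{(\zeta/M)\mathcal G})^M\,e^{\delta|\zeta|}\le C_\delta^M\,e^{h_K(\zeta)+2\delta|\zeta|}.$$
The integer $M$ depends on neither $\zeta$ nor the number of terms in $G$. ∎

### A.5 Proof of Theorem 5.4

If $p<2$, choose $p'\in(p,2)$ so that $f$ is still holomorphic near $\Omega_{p'}$. If $p=2$, take $p'=2$. Use $\Gamma$ with exponent $p'$.

Lemmas A.2 and A.3 give $\Gamma(f\circ\mathcal L)<\infty$. The directional gradients lie in $(f\circ\mathcal L)\cdot\mathcal L$. Apply Lemma A.1 with $r=p$. ∎

### A.6 Proof of Theorem 5.5

**Choice of exponent.** Set $b_1=1$ and, for $l\le L$,
$$\Lambda_l=1+\max\{|\rho'(t)|:t\in\mathbb R,\ |t|\le2b_lR^l\},\qquad b_{l+1}=2\Lambda_lb_l.$$
Let $K=\{z:|z|\le1,\ |\operatorname{Im}z|\le\kappa\}$, which contains $\Omega_p$. Take $p$ close enough to $1$ that, for every $l\le L$, both $\rho$ and $\ell$ are holomorphic near $2b_lR^lK$, with $|\rho'|\le\Lambda_l$ on that set.

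**Forward pass.** Say that a vector of functions has *size at most $r$ in $\mathcal G$* if its coordinates are $s_jG_j$, with $G_j\in\mathcal G$, $s_j\ge0$ and $\sum s_j^2\le r^2$. Suppose $\mathcal G=-\mathcal G$. Applying Cauchy–Schwarz to each row of a matrix $W$ shows that
$$h\text{ has size}\le r\text{ in }\mathcal G\ \Longrightarrow\ Wh\text{ has size}\le\|W\|_Fr\text{ in }\operatorname{conv}\mathcal G.\tag{5}$$
Define
$$\mathcal G_1=\mathcal L,\qquad\mathcal H_l=\{\pm\rho(sG)/s:0<s\le R^l,\ G\in\mathcal G_l\},\qquad\mathcal G_{l+1}=\operatorname{conv}\mathcal H_l.$$
These classes do not depend on the widths. By (5) and $\rho(0)=0$, the vector $a_l$ of pre-activations at layer $l$ has size at most $R^l$ in $\mathcal G_l$. Likewise $\rho(a_l)$ has size at most $R^l$ in $\mathcal H_l$.

We claim that $b_lK$ controls $\mathcal G_l$. Lemma A.2 gives the case $l=1$. For $z\in2b_lK$ and $0<s\le R^l$, integrating $\rho'$ along a radial segment and a vertical segment gives
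$$|\rho(sz)/s|\le\Lambda_l|z|,\qquad|\operatorname{Im}\rho(sz)/s|\le\Lambda_l|\operatorname{Im}z|.$$
So the maps $\pm\rho(sz)/s$ send the interior of $2b_lK$ into $b_{l+1}K$. By Lemma A.3, $b_{l+1}K$ controls $\mathcal H_l$. By Lemma A.4, it controls $\mathcal G_{l+1}$.

**Derivatives.** Let a dot denote differentiation in a unit direction $(E_1,\dots,E_L)$. Then $\dot a_1=E_1x$ has size at most $1$ in $\mathcal L$, and
$$\dot a_{l+1}=E_{l+1}\rho(a_l)+W_{l+1}\big(\rho'(a_l)\odot\dot a_l\big).$$
By Lemma A.3, the class $\{\rho'(sG):0\le s\le R^l,\ G\in\mathcal G_l\}$ has finite $\Gamma$. Use the product and union rules, and apply (5) to the matrix $[E_{l+1},W_{l+1}]$. By induction, each $\dot a_l$ has bounded size in a class of finite $\Gamma$. Neither the bound nor the class depends on the widths.

The directional gradient of the loss is
$$\sum_{v=\pm1}\mathbf 1[y=v]\;v\,\ell'(va_L)\,\dot a_L.$$
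One more use of Lemma A.3 gives $\Gamma(\mathcal D)<\infty$. Lemma A.1 now proves the theorem with any exponent in $(1,p)$.

**The explicit range.** Under the strip assumption, take $\Lambda_l=\Lambda$. We then need only $2b_lR^l\kappa<b$ for $l\le L$, which follows from $\kappa<b(2\Lambda R)^{-L}$. This inequality is strict, so for $p<2$ we can run the argument at a slightly larger exponent. For $p=2$, Lemma A.1 applies directly. ∎

### A.7 Proof of Theorem 5.2

**Part (a).** For the upper bound, choose one of the $k$ evaluations uniformly in advance. Answer it with $k$ times a one-bit vector estimate, and answer the others with $0$. This *random-index oracle* is unbiased, history-free and $\epsilon$-DP. For vectors of norm at most $b$, its noise level is $O(bk^{1/q})$.

For the lower bound, let $d$ be the largest even integer with $2^d\le k$. Here $F(s)=(s+|s|)/2$. Let $S$ be the mean of $d$ signs, and write
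$$|S|=\frac2{\pi d}\int_0^\infty\frac{1-\cos(vdS)}{v^2}\,dv.$$
For even $j$, each degree-$j$ Walsh coefficient of $\cos(vdS)$ is $(-1)^{j/2}\cos^{d-j}v\,\sin^jv$. Its sign does not depend on $v$. Summing over even $j\ge2$, the absolute Walsh coefficients of $F(S)$ total at least
$$\frac1{\pi d}\int_0^\infty\Big[\tfrac12(\cos v+\sin v)^d+\tfrac12(\cos v-\sin v)^d-\cos^dv\Big]\frac{dv}{v^2}\ge c\,2^{d/2}d^{-3/2}.$$
For the last step, the integrand is nonnegative, and we keep only $|v-\pi/4|\le d^{-1/2}$.

Let $T$ multiply each Walsh character by the sign of its coefficient in $F(S)$. The left side of (3) is then the total of the absolute coefficients. Also,
$$\|TZ\|_p\le\|Z\|_2\le2^{d(1/p-1/2)}\|Z\|_p.$$
Hence $\sigma\ge c\,2^{d/q}d^{-3/2}$.

**Part (b).** Use the same $d$. Repeat the proof of (3), applying $T_z$ to each coordinate of $\tilde g(Ru)$ and then taking the inner product with $x$. Since $\|x\|_1=\sqrt d$, the Bernstein polynomial $f_d$ of $f$ satisfies $|f_d(i\kappa)|\le C\sqrt d\,\sigma$.

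The Bernstein polynomial of $s\mapsto e^{ivds}$ is $(\cos v+iz\sin v)^d$. By (2),
$$|\operatorname{Im}f_d(i\kappa)|=\frac d{2R}\Big|\int_0^\infty\frac{A(v)\,dv}{\sinh(\pi dv/R)}\Big|,\qquad A(v)=(\cos v+\kappa\sin v)^d-(\cos v-\kappa\sin v)^d.$$
The function $A$ is $\pi$-periodic, is nonnegative on $(0,\pi/2)$, and satisfies $A(\pi-v)=-A(v)$. The weight is decreasing, so pairing $v$ with $\pi-v$ in each period leaves only nonnegative contributions.

Since $\kappa>\pi/R$, there is a fixed closed interval of small positive $v$ on which $\log(\cos v+\kappa\sin v)>\pi v/R$. That interval contributes at least $e^{cd}$ for large $d$, which proves (b).

**Part (c), lower bound.** Put $\beta=\arctan(\pi/R)<\beta_p$ and choose $\lambda$ by $e^{\beta_p\lambda}=k^{1/q}$. Define
$$T=\int_{\mathbb R}T_{\tanh w}\,e^{i\lambda w-w^2}\frac{dw}{\sqrt\pi},\qquad I=\int_{\mathbb R}F(\tanh w)\,e^{i\lambda w-w^2}\frac{dw}{\sqrt\pi}.$$
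Shifting the first contour to $\operatorname{Im}w=\beta_p$ and using (F1) gives $\|T\|_{p\to p}\le Ck^{-1/q}$.

The lowest pole of $F(\tanh w)$ in the upper half-plane is a simple pole at $i\beta$. Shift the second contour to a line just above it. The residue dominates the remaining integral, so $|I|\ge ce^{-\beta\lambda}$ for large $k$.

Draw $x$ uniformly from $Q_d$. Independently for each $t\le k$, draw $w_t\sim N(0,1/2)$ and a $(\tanh w_t)$-copy $u_t$ of $x$. Query $Ru_t$ and form
$$X=\frac1k\sum_{t=1}^ke^{i\lambda w_t}\langle\tilde g_t,u_t\rangle.$$
When the record is $x$, the mean of $X$ is $I$ with $F$ replaced by $F_d$. This tends to $I$ as $d\to\infty$.

When the record is $0$, history-freeness gives $\langle\tilde g_t,u_t\rangle=Z_t(u_t)$ for functions $Z_t$ determined by the seed. Given $x$ and the seed, the summands are independent with means $(TZ_t)(x)$. These means have $L_p$ norm at most $C\sigma k^{-1/q}$. Each $u_t$ is uniform and independent of the seed, so (F4) bounds the centered part of $X$ by $C\sigma k^{-1/q}$ as well.

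Apply Hölder's inequality and (1) for each fixed choice of $x$ and $(w_t,u_t)_t$, and then average. Letting $d\to\infty$ gives $|I|\le C\sigma k^{-1/q}$. Therefore $\sigma\ge ck^{\eta}$.

**Part (c), upper bound.** Take $R'>R$ close to $R$. Take $p'>p$ close to $p$, or $p'=2$ if $p=2$. The poles of $\tanh(R'z/2)$ are $\pm ir_m$ with $r_m=(2m+1)\pi/R'$, and each has residue $2/R'$. Arrange that no $r_m$ equals $\sqrt{p'-1}$, and set
$$P(z)=\tanh\frac{R'z}2-\sum_{r_m<\sqrt{p'-1}}\frac{4z}{R'(z^2+r_m^2)}\cdot\frac{\cos(\lambda\operatorname{artanh}z)}{\cosh(\lambda\arctan r_m)}.$$
The last fraction equals $1$ at $\pm ir_m$, so $P$ is holomorphic on the interior of $\Omega_{p'}$.

Put $\beta'=\arctan(\pi/R')$. Outside small fixed discs around the removed poles, $|P|\le Ce^{(\beta_{p'}-\beta')\lambda}$ on that interior. The maximum principle gives the same bound inside the discs. On $(-1,1)$, the subtracted sum is at most $Ce^{-\beta'\lambda}$ in absolute value.

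The function $\hat f(s)=\frac12(P(Rs/R')-1)$ is therefore holomorphic on a fixed neighborhood of $\Omega_{p'}$. It is within $Ce^{-\beta'\lambda}$ of $f$ on $[-1,1]$. At $\theta=Ru$, estimate $\hat f(\langle x,u\rangle)x$ by Lemmas A.1–A.3. Estimate $(f-\hat f)(\langle x,u\rangle)x$ by the random-index oracle. Give each part privacy $\epsilon/2$.

The sum is unbiased and history-free, with noise level at most
$$C\big(e^{(\beta_{p'}-\beta')\lambda}+k^{1/q}e^{-\beta'\lambda}\big).$$
The exponent of $k$ tends to $\eta$ as $R'\to R$ and $p'\to p$. ∎

### A.8 Proof of Proposition 5.6

Fix an ordering and an initial point. Let $Z_j(\theta)$ be the error in party $j$'s averaged gradient. By (F4), $\|\langle Z_j(\theta),e\rangle\|_p\le CB^{-1/q}$ for unit $e$. Averaging over a Gaussian direction gives
$$\mathbb E\|Z_j(\theta)\|^p\le C\big(\sqrt D\,B^{-1/q}\big)^p.$$
The query to party $j$ depends only on its predecessors' messages. So these bounds, and $\mathbb EZ_j=0$, also hold conditionally on those messages.

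Let $e_i$ be the difference between the private and noiseless iterates after $i$ parties. Projection is nonexpansive, so (F4) gives
$$\mathbb E\|e_{i+1}\|^p\le(1+C\alpha)\,\mathbb E\|e_i\|^p+C\alpha^p\big(\sqrt D\,B^{-1/q}\big)^p.$$
Since $e_0=0$ and $\alpha\le1/n$, we obtain $\mathbb E\|e_i\|^p\le C\Delta^p$ for all $i\le n$.

The map $M(\theta)=V(\theta-\alpha g_j(\theta))-V(\theta)$ is $C\alpha$-Lipschitz on $\Theta$. At the private iterate $\tilde\theta$, the private marginal contribution equals
$$M(\tilde\theta)-\alpha\big\langle\nabla V(\tilde\theta-\alpha g_j(\tilde\theta)),Z_j(\tilde\theta)\big\rangle+r,$$
where
$$|r|\le C\min\big(\|\alpha Z_j\|,\|\alpha Z_j\|^2\big)\le C\|\alpha Z_j\|^p.$$

The first term differs from $m_j$ by at most $C\alpha\Delta$ in mean absolute value. The second has mean zero and mean absolute value at most $C\alpha B^{-1/q}$. The third has $\mathbb E|r|\le C\alpha\Delta^p$.

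Multiply by $w_j$ and average, using $\mathbb Ew_j=1$. This proves the bias bound. For the error bound, add the Monte Carlo error of the noiseless estimator. Since $|m_j|\le C\alpha$, that error is at most $C\alpha\sqrt{\mathbb Ew_j^2/k}$. ∎
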